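\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}

\title{Instance-Optimal Contextual Search with Binary Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many queries are needed to learn a linear value function when a query reveals only whether a noisy value exceeds a chosen threshold, and the noise distribution $F$ is unknown. Chen, Liu and Wang reach accuracy $\eps$ in dimension $d$ with $\tilde O(d^3/\eps^2)$ queries selected from $\tilde O(d^3/\eps^3)$ contexts. We show that the complexity at confidence $1-\delta$ is, up to constant factors,
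\[
\frac{d+\log(1/\delta)}{H_F(\eps/\sqrt d)}+\frac{\log(1/\delta)}{\eps^2},
\]
where $H_F(s)$ is the largest squared Hellinger distance between the answers to two thresholds at distance $s$. One algorithm, which does not know $F$ and skips no context, attains this bound for every $F$ in their model once $\eps$ is small, and for every $\eps$ if $F$ is unimodal. The lower bound holds for each $F$ separately, even if contexts can be chosen freely. For fixed $\delta$ the complexity never exceeds $O(d^2/\eps^2)$, the rate of online median regression. For uniform noise it is $\Theta(d^{3/2}/\eps+1/\eps^2)$.
\end{abstract}

\section{Introduction}

In contextual search, a decision-maker faces a stream of items with contexts $x_i\in\mathbb R^d$ and hidden values $u_i=v(x_i)+\xi_i$. Here $v(x)=\ip{x}{w^*}-\mu^*$, and the noise has an unknown distribution function $F$ with median zero. She may skip an item, or name a threshold $b_i$ and be told whether $u_i\ge b_i$. \citet{CLW} posed the problem of learning $v$ to uniform accuracy $\eps$ from few such queries, with dose-finding trials and crowdsourcing in mind. Their main theorem uses $\tilde O(d^3/\eps^2)$ queries among $\tilde O(d^3/\eps^3)$ contexts, and their algorithm repeatedly minimizes a 0/1 loss. They leave optimality open.

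Two features of the model allow much better bounds.
\begin{enumerate}
\item The threshold may depend on the context. Querying at the current prediction reveals a subgradient of the absolute loss, so online median regression applies. This leads to the rate $d^2/\eps^2$ (see Sec.~\ref{sec:related}).
\item The noise does not depend on the context, so every conditional quantile of $u$ has slope $w^*$. Only the intercept has to be learned at the median. Other quantiles can be far more informative. Under uniform noise, a shift of size $s$ is detected with about $1/s$ queries at the edge of the support, against $1/s^2$ at the median.
\end{enumerate}

The second feature is harder to use. The best quantile is unknown and changes with the accuracy. It is also blurred by the current error in the slope. Our procedure deals with this in three parts.
\begin{enumerate}
\item A \emph{window search} finds an interval of thresholds across which the probability of a positive answer changes quickly, and certifies how quickly.
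\item A \emph{contraction step} draws thresholds at random around this window and reduces the slope error by a constant factor. The certificate fixes its sample size. The first two parts alternate until the slope is accurate.
\item A one-dimensional search at the median recovers the intercept.
\end{enumerate}

Theorem~\ref{thm:upper} bounds the cost of this procedure by the expression in the abstract, and Theorem~\ref{thm:lower} gives a matching lower bound for each noise distribution. For fixed $\delta$, the comparison is as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
 & queries & contexts\\
\midrule
\citet{CLW} & $\tilde O(d^3/\eps^2)$ & $\tilde O(d^3/\eps^3)$\\
\citet{SXZ}, Gaussian contexts, rescaled & $O(d^2/\eps^2)$ & same\\
This paper, noise $F$ & $\Theta\big(d/H_F(\eps/\sqrt d)+1/\eps^2\big)$ & same\\
\quad worst case over $F$ & $\Theta(d^2/\eps^2)$ & same\\
\quad uniform or exponential noise & $\Theta(d^{3/2}/\eps+1/\eps^2)$ & same\\
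\bottomrule
\end{tabular}
\end{center}

\subsection{Related work}\label{sec:related}

Most work on contextual search bounds regret under adversarial contexts. The answers there are typically exact \citep{LPV}, or correct with a probability bounded away from $1/2$ \citep{LPS,Sakaue}. We follow the model of \citet{CLW}, in which an answer becomes a fair coin as the threshold approaches $v(x)$.

The strongest earlier guarantee we know that transfers to this model comes from online quantile regression. The subgradient method of \citet{SXZ} uses a response only through its comparison with the current prediction. For well-conditioned Gaussian covariates its squared error after $T$ steps is $O(d/T)$. When covariates are scaled to have length about one, this means $O(d^2/\eps^2)$ queries. Our worst-case bound, Theorem~\ref{thm:upper}(a), is the counterpart of that result under the assumptions of \citet{CLW}. The main contribution here is the optimal dependence on $F$, which saves a further factor of up to $d^2$.

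Hellinger moduli as benchmarks go back to \citet{DL}. With fully observed data, \citet{CV} and \citet{WG} adapt to unknown symmetric log-concave noise in location estimation. \citet{CS} give a Hellinger lower bound and adaptive estimators for linear regression, and \citet{YN} study regression with uniform noise. \citet{CV} also show that the full-data benchmark cannot be attained adaptively over symmetric unimodal laws. Our modulus measures a single threshold answer, and under our density bounds it is attainable for all unimodal laws, symmetric or not. For one-bit data in one dimension, \citet{KD} study efficiency and observe that adaptive thresholds beat the root-$n$ rate in the uniform location family. \citet{LS} obtain minimax rates over moment classes.

Several of our tools are borrowed. Shrinking the error in stages with re-centered random thresholds appears in one-bit compressed sensing \citep{BFNPW}; see \citet{DM} for uniformly drawn thresholds. Correlating answers with contexts is the linear estimator of \citet{PVY}, and comparing pairs to remove an unknown monotone link goes back at least to \citet{Han}. Our one-dimensional searches are variants of noisy binary search \citep{KK,GP}. The lower bound combines Fano's inequality with the potential argument for online least squares \citep{CBLW}.

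\subsection{Paper organization and notations}

Sec.~\ref{sec:model} sets up the problem. Sec.~\ref{sec:algo} presents the algorithm and the theorems, and Sec.~\ref{sec:proof} proves them. Sec.~\ref{sec:examples} works out examples and Sec.~\ref{sec:con} concludes. Three elementary lemmas are in the appendix.

Norms are Euclidean. $P_U$ is the uniform distribution on the unit ball, and $\Pr_U$, $\E_U$ indicate that contexts are drawn from $P_U$. The letters $c,C$ denote positive constants that may change between lines. They depend only on the constants $B,c_x,C_x,c_\xi,C_\xi$ below, and never on $d$, $\eps$, $\delta$ or $F$.

\section{Problem Formulation and Assumptions}\label{sec:model}

The contexts are i.i.d.\ from $P_X$. The noise variables are i.i.d.\ from $F$ and independent of the contexts. A query $b_i$ returns $y_i=\mathbf 1\{u_i\ge b_i\}$. An algorithm is \emph{$(\eps,\delta)$-correct} on a class of instances if, on each of them, with probability at least $1-\delta$ it stops and outputs $\hat v$ with
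\begin{equation}\label{eq:pac}
\sup_{\|x\|\le1}|\hat v(x)-v(x)|\le\eps .
\end{equation}
We write $N$ for its number of queries. Throughout, $d\ge1$, $\eps\in(0,1]$, $\delta\in(0,1/8]$ and $L=d+\log(1/\delta)$. The algorithm knows the constants in the following assumptions, but not $P_X$ or $F$.
\begin{enumerate}
\item[(A1)] $\|w^*\|\le B$ and $|\mu^*|\le B$, where $B\ge1$.
\item[(A2)] $c_xP_U\le P_X\le C_xP_U$ as measures.
\item[(A3)] $F(0)=1/2$, and $F$ has a density $f\le C_\xi$ with $f\ge c_\xi$ on $[-c_\xi,c_\xi]$.
\end{enumerate}
These cover the model of \citet{CLW}. The first two are theirs. Their third requires $f\le C'/\|w^*\|$ everywhere and $f\ge c'/\|w^*\|$ on $[-2,2]$. This forces $4c'\le\|w^*\|\le B$, so (A3) holds with $c_\xi=c'/B$ and $C_\xi=C'/(4c')$.

One part of our upper bound uses a shape condition, in which $K=C_\xi/c_\xi$.
\begin{enumerate}
\item[(A4)] $f(t)\le Kf(t')$ whenever $t'$ lies between $0$ and $t$.
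\end{enumerate}
Every unimodal density satisfying (A3) satisfies (A4), because $f(t')\ge\min\{f(0),f(t)\}$.

Let $D(p,q)$ be the Euclidean distance between $(\sqrt p,\sqrt{1-p})$ and $(\sqrt q,\sqrt{1-q})$. This is the Hellinger metric for two coins. It increases when the interval $[p,q]$ is enlarged, and for $p<q$,
\begin{equation}\label{eq:D}
(q-p)^2\le D^2(p,q)\le (q-p)^2\Big(\frac1q+\frac1{1-p}\Big)\le 2(q-p).
\end{equation}
Our complexity measure is
\[
H_F(s)=\sup_{t}D^2\big(F(t),F(t+s)\big),\qquad
N^*_F=\frac{L}{H_F(s_*)}+\frac{\log(1/\delta)}{\eps^2},\qquad s_*=\frac{\eps}{\sqrt d}.
\]
We also put $I_F=\sup_{s>0}H_F(s)/s^2\in(0,\infty]$.

\section{Pairwise Contraction with Window Search}\label{sec:algo}

Given a slope estimate $w$, to \emph{probe the offset $t$} is to take the next context $x$ and query $\ip xw+t$. The answer is $0$ with probability
\[
G(t)=\Pr\big[\ip{x}{w^*-w}-\mu^*+\xi<t\big].
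\]
Suppose that $\|w^*-w\|\le r$, and let $s=r/\sqrt d$. A \emph{window} is an interval $[a,a+\ell]$ with $\ell\ge s$. Its \emph{score} is
\[
(s/\ell)^2\,D^2\big(G(a),G(a+\ell)\big).
\]
Algorithm~\ref{alg:meta} alternates between finding a window with a certified score $h$ and using about $d/h$ queries near that window to improve $w$. The constants $\kappa\in(0,1)$, $C_1$ and $C_2$ are fixed in the proofs, and $\beta=(1-3\kappa^2/16)^{1/2}$.

\begin{algorithm}[ht]
\caption{The main algorithm}\label{alg:meta}
\begin{algorithmic}[1]
\State Set $w\gets0$, $r_j=B\beta^j$, $J=\min\{j:r_j\le\eps/8\}$, $s_j=r_j/\sqrt d$ and $\eta_j=2^{j-J}\delta/8$.
\For{$j=0,\dots,J-1$}
\State $([a,a+\ell],h)\gets\textsc{FindWindow}(w,s_j,\eta_j)$.
\State $w\gets\textsc{Contract}(w,r_j,[a,a+\ell],h,\eta_j)$.
\EndFor
\State Set $t\gets0$ and $\rho\gets B$.
\While{$\rho>\eps/2$}
\State Probe $t$ a total of $\lceil C_2\rho^{-2}\log(16\rho/(\eps\delta))\rceil$ times.
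\State If most answers are $0$, set $t\gets t-\rho/4$; otherwise set $t\gets t+\rho/4$. Set $\rho\gets3\rho/4$.
\EndWhile
\State \textbf{Output} $\hat v(\cdot)=\ip{\cdot}{w}+t$.
\end{algorithmic}
\end{algorithm}

\subsection{Searching for an informative window}\label{sec:window}

Algorithm~\ref{alg:window} tries target scores $h=1,1/2,1/4,\dots$, which we call \emph{levels}. At each level it tests two kinds of candidates. Grid windows serve an arbitrary $F$ at fine accuracy. Windows found by \textsc{Foot} lie in the tails of $G$ and serve every accuracy under (A4). Let $c_0=c_x/(400K)$. The \emph{mirrored} version of \textsc{Foot} negates all offsets, complements all answers and reflects the resulting window. It therefore acts on $t\mapsto1-G(-t)$.

\begin{algorithm}[ht]
\caption{Window search}\label{alg:window}
\begin{algorithmic}[1]
\Function{FindWindow}{$w,s,\eta$}
\For{$h=1,1/2,1/4,\dots$, as long as $h>s^2$}
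\State For a length $\ell$, write $\theta_\ell=h\ell^2/s^2$ and $\eta'_\ell=(\eta/28)(s^2/h)(s/\ell)$.
\State For each $\ell\in\{s,2s,4s,\dots\}$ with $\theta_\ell\le c_0$, get two candidates by running
\Statex \hspace{5em} $\textsc{Foot}(\ell,\theta_\ell,\eta'_\ell)$ and its mirrored version.
\State If $\theta_\ell\le1$ for $\ell=s^{1/3}$, add the grid windows $[i\ell,(i+1)\ell]$, $i\in\mathbb Z$, $|i|\le s^{-2/3}$.
\For{each candidate, of length $\ell$}
\State Probe each endpoint $\lceil4\theta_\ell^{-1}\log(4/\eta'_\ell)\rceil$ times; let $\hat p,\hat q$ be the fractions of zeros.
\State If $D(\hat p,\hat q)\ge2\sqrt{\theta_\ell}$, \textbf{return} this candidate and $h$.
\EndFor
\EndFor
\State \textbf{return} the default window $[-2B-1,2B+1]$ and $h=(c_\xi^2s/(2B+1))^2$.
\EndFunction
\Function{Foot}{$\ell,\theta,\eta'$}
\State Set $t\gets0$ and $\rho\gets c_0\ell/\theta$.
\While{$\rho>\ell/4$}
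\State Probe $t$ a total of $\lceil\frac{\ell}{\theta\rho}\log\frac{32\rho}{\ell\eta'}\rceil$ times; let $\hat p$ be the fraction of zeros.
\State If $\hat p\ge25\theta\rho/\ell$, set $t\gets t-\rho/4$; otherwise set $t\gets t+\rho/4$. Set $\rho\gets3\rho/4$.
\EndWhile
\State \textbf{return} $[t-\ell/2,t+\ell/2]$.
\EndFunction
\end{algorithmic}
\end{algorithm}

For $\theta\le c_0$ and $W=c_0\ell/\theta$, call $\tau$ an \emph{$(\ell,\theta)$-foot} of $G$ if
\begin{equation}\label{eq:foot}
|\tau|\le W,\qquad G(\tau)\le3\theta,\qquad G(\tau+g)\ge100\,\theta g/\ell\quad\text{for }0\le g\le W .
\end{equation}
Thus $G$ is small at a foot and grows at least linearly to its right. A level $h\in(s^2,1]$ is \emph{good} if some grid window has score at least $9h$, or if $G$ or its mirror image has a foot for a pair $(\ell,\theta_\ell)$ tried at that level. Let $\bar h$ be the largest good level, and put $\bar h=s^2$ if there is none.

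The next two lemmas are proved in Sec.~\ref{sec:proof-window}. The first says that the search reaches $\bar h$ cheaply, and the second that $\bar h$ is large.

\begin{lemma}\label{lem:search}
Let $r\le B$, $s=r/\sqrt d$ and $\eta\le1/8$. \textsc{FindWindow} always makes at most $C\log(1/\eta)/s^2$ queries and returns $h\in[cs^2,1]$. If $\|w^*-w\|\le r$, then with probability at least $1-\eta$ the returned window has score at least $h$, we have $h\ge c\bar h$, and the number of queries is at most $C\big((d+\log(1/\eta))/\bar h+1/r^2\big)$.
\end{lemma}

\begin{lemma}\label{lem:good}
Let $\|w^*-w\|\le r\le B$ and $s=r/\sqrt d$.
\begin{enumerate}
\item[(i)] There is $\bar r=\bar r(F,d)>0$ such that $\bar h\ge cs^2\min\{I_F,d^2\}$ whenever $r\le\bar r$.
\item[(ii)] Under (A4), $\bar h\ge c\,(r/\eps)H_F(s_*)$ whenever $r\ge\eps/8$.
\end{enumerate}
\end{lemma}

\subsection{Pairwise contraction}\label{sec:contract}

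\begin{algorithm}[ht]
\caption{One contraction step}\label{alg:contract}
\begin{algorithmic}[1]
\Function{Contract}{$w,r,[a,a+\ell],h,\eta$}
\State Let $n=\lceil C_1(d+\log(1/\eta))/h\rceil$.
\State Probe $2n$ independent uniform offsets from $[a-\ell,a+2\ell]$, obtaining $(x_i,y_i)_{i\le2n}$.
\State $S\gets\sum_{i=1}^n(y_{2i}-y_{2i-1})(x_{2i}-x_{2i-1})$.
\State \textbf{return} $w+(\kappa r/4)S/\|S\|$, or $w$ if $S=0$.
\EndFunction
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:contract}, only pairs with different answers contribute to $S$. The variance of $S$ is therefore small when one answer is rare, which is what makes the tails useful. The following lemma, proved in Sec.~\ref{sec:proof-contract}, uses no property of $F$ beyond the score.

\begin{lemma}\label{lem:contract}
There are $\kappa$ and $C_1$, depending only on $c_x$ and $C_x$, with the following property. If $\|w^*-w\|\le r$ and the window has score at least $h>0$, then with probability at least $1-\eta$ the output $w'$ of \textsc{Contract} satisfies $\|w^*-w'\|\le\beta r$.
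\end{lemma}

\subsection{Sample complexity of Algorithm \ref{alg:meta} and its optimality}

\begin{theorem}\label{thm:upper}
Under (A1)--(A3), Algorithm~\ref{alg:meta} is $(\eps,\delta)$-correct. It queries every context it sees and uses $O(d)$ arithmetic operations per query. Moreover:
\begin{enumerate}
\item[(a)] It always holds that $N\le CdL/\eps^2$.
\item[(b)] There is $\eps_0=\eps_0(F,d)>0$ such that for $\eps\le\eps_0$, with probability at least $1-\delta$, both \eqref{eq:pac} and
\[
N\le CN_F^*=C\left(\frac{d+\log(1/\delta)}{H_F(\eps/\sqrt d)}+\frac{\log(1/\delta)}{\eps^2}\right)
\]
hold.
\item[(c)] Under (A4), and in particular for unimodal noise, one can take $\eps_0=1$.
\end{enumerate}
\end{theorem}

Call an instance \emph{interior} if it satisfies (A1) and (A3) with $B/2$, $2c_\xi$, $C_\xi/2$ in place of $B$, $c_\xi$, $C_\xi$. Every instance becomes interior once the constants are relaxed by a factor of two.

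\begin{theorem}\label{thm:lower}
Let $\mathcal C$ be the class defined by (A1)--(A3), or the class defined by (A1)--(A4). Let $(w^*,\mu^*,F,P_X)\in\mathcal C$ be interior, and let $\eps\le c$. For every algorithm that is $(\eps,\delta)$-correct on $\mathcal C$, there is $w$ with $\|w-w^*\|\le32\eps$ such that on the instance $(w,\mu^*,F,P_X)$,
\[
\Pr[N\ge cN^*_F]\ge1/4 .
\]
This holds even if the algorithm may skip any number of contexts, or choose its contexts freely in the unit ball.
\end{theorem}

Without a shape condition, the dependence of $\eps_0$ on $F$ cannot be removed.

\begin{proposition}\label{prop:shape}
Let $c_\xi\le1/20$, $C_\xi\ge2$ and $\delta=1/8$. For each $d$ and all small enough $\eps$, every algorithm that is $(\eps,\delta)$-correct under (A1)--(A3) has an instance with $N_F^*\le C/\eps^2$ on which $\Pr[N\ge cd^2/\eps^2]\ge1/5$.
\end{proposition}

\begin{remark}
Remark 3 of \citet{CLW} suggests that an algorithm which chooses thresholds but cannot skip contexts should need about $1/\eps^3$ samples. Theorem~\ref{thm:upper}(a) shows that order $1/\eps^2$ is enough. Whenever Theorem~\ref{thm:upper}(b) or (c) applies, Theorem~\ref{thm:lower} shows that skipping saves at most a constant factor.
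\end{remark}

\section{Technical Proofs}\label{sec:proof}

\subsection{Proof of results in Sec.~\ref{sec:window}}\label{sec:proof-window}

\subsubsection{Proof of Lemma \ref{lem:search}}

\paragraph{The routine \textsc{Foot}.}
Counted backwards from the last iteration, the $i$th value of $\rho$ is of order $(4/3)^i\ell$. Also $\ell/(\theta\rho)\ge1$, so rounding up at most doubles each sample size. Hence \textsc{Foot} makes at most $C\theta^{-1}\log(2/\eta')$ queries.

Suppose that $\tau$ is an $(\ell,\theta)$-foot. We claim that $|t-\tau|\le\rho$ throughout, with probability at least $1-\eta'$. This holds initially. If $|t-\tau|\le\rho/2$, either move preserves it. Otherwise a move towards $\tau$ preserves it. By \eqref{eq:foot},
\[
G(t)\ge50\theta\rho/\ell\ \text{ if }t>\tau+\rho/2,\qquad
G(t)\le3\theta\le12\theta\rho/\ell\ \text{ if }t<\tau-\rho/2 .
\]
In both cases a wrong move implies $|\sqrt{\hat p}-\sqrt{G(t)}|\ge\sqrt{\theta\rho/\ell}$. By Lemma~\ref{lem:chernoff} this has probability at most $\ell\eta'/(16\rho)$. These probabilities sum to at most $\eta'$, proving the claim.

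On this event the final $t$ is within $\ell/4$ of $\tau$. So $G\le3\theta$ at the left end of the returned window, and $G\ge25\theta$ at its right end. The distance $D$ between the two ends is at least $(5-\sqrt3)\sqrt\theta\ge3\sqrt\theta$. For $\theta=\theta_\ell$, the score is at least $9h$.

\paragraph{The tests.}
By Lemma~\ref{lem:chernoff}, with probability at least $1-\eta'_\ell$ both $\hat p$ and $\hat q$ are within $\sqrt{\theta_\ell}/2$ of their means in the metric $D$. Then a candidate with score at least $9h$ is accepted, and a candidate with score below $h$ is rejected.

The loop runs only if $s<1$, so every candidate has length at least $s$. At each level,
\begin{equation}\label{eq:weights}
\sum_{\text{candidates}}\frac s\ell\le4+(2s^{-2/3}+1)s^{2/3}\le7 .
\end{equation}
Each candidate has at most two failure events, one in \textsc{Foot} and one in its test. Since $\sum_hs^2/h\le2$ over the levels, the total failure probability is at most $2\cdot7\cdot2\cdot\eta/28=\eta$. Outside this event, an accepted window has score at least $h$. If there is a good level, the loop also ends at a level $h\ge\bar h$. Here we use that a grid window with score at least $9h$ has $\theta_\ell\le2/9$ and is therefore a candidate.

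For the default window, $|\ip x{w^*-w}-\mu^*|\le2B$ gives
\[
G(2B+1)-G(-2B-1)\ge\Pr[|\xi|\le1]\ge2c_\xi^2 .
\]
By \eqref{eq:D}, its score is at least the returned $h$. In all cases $cs^2\le h\le1$.

\paragraph{The cost.}
By \eqref{eq:weights}, level $h$ costs at most
\[
\frac Ch\sum_{\text{candidates}}\frac{s^2}{\ell^2}\Big(\log\frac{h}{\eta s^2}+\log\frac{112\,\ell}{s}\Big)\le\frac Ch\log\frac{h}{\eta s^2}.
\]
The same bound, with a larger $C$, holds for all levels from $1$ down to $h$ together. At the last level, which lies in $(s^2,2s^2]$, it is at most $C\log(1/\eta)/s^2$. This proves the deterministic claim and settles the case of no good level. Otherwise take $h=\bar h$ and use
\[
\frac1{\bar h}\log\frac{\bar h}{s^2}\le\frac1{s\sqrt{\bar h}}\le\frac d{\bar h}+\frac1{ds^2}=\frac d{\bar h}+\frac1{r^2}.
\]
This proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{lem:good}}

\paragraph{Part (i).}
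Let $I'=\min\{I_F,d^2\}$. Fix $t_1<t_2$ with $D(F(t_1),F(t_2))\ge\frac12\sqrt{I'}(t_2-t_1)$. Since $|\ip x{w^*-w}|\le r$,
\[
G(t_1-\mu^*-r)\le F(t_1),\qquad G(t_2-\mu^*+r)\ge F(t_2).
\]
Let $\ell=s^{1/3}$. For all $r$ below some $\bar r(F,d)$ and all $|\mu^*|\le B$, the interval $[t_1-\mu^*-r,\,t_2-\mu^*+r]$ is covered by at most $2(t_2-t_1)/\ell$ consecutive grid windows. By the triangle inequality, one of them has $D\ge\sqrt{I'}\ell/4$ between its ends. Its score is at least $I's^2/16$. So the largest power of two $h\le I's^2/144$ is either a good level or at most $s^2$. In both cases $\bar h\ge h$.

\paragraph{Part (ii).}
Write $H=H_F(s_*)$, and note that $r/\eps=s/s_*\ge1/8$. Choose an interval of length $s_*$ across which $F$ has $D^2\ge H/2$. If it contains $0$, then \eqref{eq:D} gives $H\le8C_\xi^2s_*^2$, and the claim follows from $\bar h\ge s^2$. Otherwise, by symmetry, we may assume that it is $[t^*-s_*,t^*]$ with $t^*<0$. Put
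\[
q=F(t^*),\qquad m=q-F(t^*-s_*),\qquad\phi=m/s_*\le C_\xi,\qquad\bar q=\max\{q,\phi s\}.
\]
By \eqref{eq:D}, $H/2\le2m^2/q$. Since $m\le q$,
\[
\gamma:=\frac{\phi^2s^2}{\bar q}=\min\Big\{\frac{s^2}{s_*^2}\cdot\frac{m^2}{q},\ \frac{s}{s_*}\,m\Big\}\ge\frac{s}{s_*}\cdot\frac H{32}.
\]
It suffices to show $\bar h\ge c\gamma$. If $\bar q>c_0/(2C_x)$, then $\gamma\le Cs^2$ and we are done. So assume $\bar q\le c_0/(2C_x)$. We will construct a foot.

By (A4), $f\ge\phi/K$ on $[t^*,0]$. Hence
\begin{equation}\label{eq:growth}
|t^*|\le K/(2\phi),\qquad F(t^*+g)\ge\min\{\phi g/K,\,1/2\}\quad(g\ge0).
\end{equation}
Write $\ip x{w^*-w}=\sigma Z$, where $0\le\sigma\le s$ and $Z=\sqrt d\ip xe$ for a unit vector $e$. Let $G_0(t)=G(t-\mu^*)=\Pr[\xi+\sigma Z<t]$. The slope error moves some mass from the right of $t^*$ to its left, and we measure this by
\[
\Psi(t)={\Pr}_U[\xi>t^*,\ \xi+\sigma Z<t],\qquad t\le t^* .
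\]
The function $\Psi$ is continuous and nondecreasing. It vanishes at $t^*-B$, because $|\sigma Z|\le B$. Let $\tau_0\in[t^*-B,t^*]$ be the largest $t\le t^*$ with $\Psi(t)\le\bar q$. Then
\begin{equation}\label{eq:small}
G_0(\tau_0)\le q+C_x\Psi(\tau_0)\le2C_x\bar q .
\end{equation}
If $\tau_0<t^*$, then $\Psi(\tau_0)=\bar q$. Conditioning on $\xi$ and applying Lemma~\ref{lem:ball}(ii), we get for $t\in[\tau_0,t^*]$ that
\[
G_0(t)\ge c_x\Psi(t)\ge c_x\bar q\,e^{(t-\tau_0)/(2s)}\ge c_x\phi(t-\tau_0)/2 .
\]
For $t\ge t^*$ we have $G_0(t)\ge\Pr[Z\le0]F(t)\ge c_xF(t)/2$. At least half of the interval $[\tau_0,\tau_0+g]$ lies on one side of $t^*$. These two bounds, \eqref{eq:growth} and the monotonicity of $G_0$ therefore give
\begin{equation}\label{eq:large}
G_0(\tau_0+g)\ge\frac{c_x}{4K}\min\{\phi g,1\}=100c_0\min\{\phi g,1\}\qquad(g\ge0).
\end{equation}

Let $\tau=\tau_0-\mu^*$ and $A=K+2BC_\xi\ge1$. Then $|\tau|\le|t^*|+2B\le A/\phi$. Choose a power of two $\theta\in[C_x\bar q,2C_x\bar q)$, so that $\theta\le c_0$. Choose $\ell=2^ks$, with $k$ an integer, so that $W=c_0\ell/\theta\in[A/\phi,2A/\phi)$. Then $k\ge0$, because $\ell\ge\bar q/\phi\ge s$. For $0\le g\le W$ we have $\min\{\phi g,1\}\ge g/W$. So \eqref{eq:small} and \eqref{eq:large} show that $\tau$ is an $(\ell,\theta)$-foot.

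The pair $(\ell,\theta)$ corresponds to $h=4^{-k}\theta$. This is a power of two, at most $1$, and
\[
h=\frac{c_0^2s^2}{\theta W^2}\ge c\gamma .
\]
Either $h$ is a good level or $h\le s^2$, so $\bar h\ge h$. \qed

\subsection{Proof of results in Sec.~\ref{sec:contract}}\label{sec:proof-contract}

We prove Lemma~\ref{lem:contract}. Let $\Delta=w^*-w$. If $\|\Delta\|\le r/2$, the new error is at most $3r/4\le\beta r$. So assume $\|\Delta\|>r/2$, and let $e=\Delta/\|\Delta\|$. It suffices to show that $S\ne0$ and $\ip Se\ge\kappa\|S\|$ with probability at least $1-\eta$, because then
\[
\|w^*-w'\|^2\le r^2-2\cdot\frac{\kappa r}4\cdot\frac{\kappa r}2+\frac{\kappa^2r^2}{16}=\beta^2r^2 .
\]

Put $z=\sqrt d\,x$, $Z=\ip ze$ and $\sigma=\|\Delta\|/\sqrt d\in[s/2,s]$. Let $\zeta=\xi-\mu^*$ and $R=\zeta+\sigma Z$. Let $T$ be uniform on $\Omega=[a-\ell,a+2\ell]$, so that $y=\mathbf 1\{R\ge T\}$. Then $\Pr[y=1\mid x]=\Phi(Z)$ for the nondecreasing function $\Phi(g)=\Pr[\zeta+\sigma g\ge T]$. Define the signal and the variance by
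\[
\lambda=\E_U|\Phi(Z)-\Phi(0)|,\qquad\psi=\Pr[y=0]\Pr[y=1].
\]

\paragraph{Step 1: the score bounds the signal-to-noise ratio.}
Let $m=G(a+\ell)-G(a)$ and $q=\min\{G(a+\ell),1-G(a)\}\ge m$. By \eqref{eq:D}, $h\le2(s/\ell)^2m^2/q$.

The number $\lambda$ is the probability under $P_U$ that $T$ falls between $\zeta$ and $R$. Thus $3\ell\lambda$ is the expected length of the part of $\Omega$ between $\zeta$ and $R$. Suppose $\zeta\in\Omega$. By Lemma~\ref{lem:ball}(i), with probability at least $1/5$ we have $|Z|\ge1/2$ and $Z$ points to the farther end of $\Omega$. The length is then at least $s/4$. Suppose instead that $\zeta\notin\Omega$ and $R\in[a,a+\ell]$. The length is then at least $\ell$. Consequently
\begin{equation}\label{eq:signal}
\Pr[\zeta\in\Omega]\le60\ell\lambda/s,\qquad m\le\Pr[\zeta\in\Omega]+3C_x\lambda\le C\ell\lambda/s .
\end{equation}

If $y=0$, then $\zeta<a$, or $\zeta\in\Omega$, or $T$ lies between $\zeta$ and $R$. Also $G(a+\ell)\ge\Pr[\zeta<a]\Pr[Z\le0]\ge(c_x/2)\Pr[\zeta<a]$. Hence $\Pr[y=0]\le C(G(a+\ell)+\ell\lambda/s)$. In the same way, $\Pr[y=1]\le C(1-G(a)+\ell\lambda/s)$. So $\psi\le C(q+\ell\lambda/s)$. With \eqref{eq:signal}, $\ell\ge s$ and $m\le q$, this gives
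\begin{equation}\label{eq:snr}
\min\Big\{\lambda,\frac{\lambda^2}\psi\Big\}\ge c\min\Big\{\frac{\lambda^2}q,\frac{s\lambda}\ell\Big\}\ge c\,\frac{s^2}{\ell^2}\cdot\frac{m^2}q\ge ch .
\end{equation}

\paragraph{Step 2: exponential moments.}
Let $(z',y')$ be an independent copy of $(z,y)$, and let $V=(y-y')(z-z')$. Then $\sqrt d\,S$ is a sum of $n$ independent copies of $V$. Write $Z'=\ip{z'}e$, $p=\Phi(Z)$ and $p'=\Phi(Z')$, and fix $\nu\in(0,1]$.

On the event $g:=Z-Z'>0$,
\[
\E\big[\exp(-\nu\ip Ve)\mid Z,Z'\big]-1=p'(1-p)\big(2\cosh(\nu g)-2\big)-(p-p')\big(1-\exp(-\nu g)\big).
\]
The case $Z<Z'$ is symmetric. We have $2\cosh(\nu g)-2\le\nu^2\exp(2g)$. An increasing and a decreasing function of one random variable are negatively correlated. So the first term, over both cases, contributes at most
\[
2\nu^2\,\E[p'\exp(-2Z')]\;\E[(1-p)\exp(2Z)]\le2\nu^2\psi\;\E\exp(-2Z)\;\E\exp(2Z)\le C\nu^2\psi ,
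\]
by (A2) and Lemma~\ref{lem:ball}(iii). For the second term, keep only the event that $ZZ'<0$ and $|Z'|\ge1/2$. On it, $|p-p'|\ge|\Phi(Z)-\Phi(0)|$ and $1-\exp(-\nu|Z-Z'|)\ge\nu/4$. By (A2) and Lemma~\ref{lem:ball}(i), the subtracted quantity has expectation at least $c_1\nu\lambda$, where $c_1=c_x^2/20$.

Next let $e'\perp e$ be a unit vector, and let $Y=\ip{z-z'}{e'}$. Under $P_U$, and conditionally on $(Z,Z')$, Lemma~\ref{lem:ball}(iii) bounds the means of $|Y|$ and $Y^2\exp|Y|$ by absolute constants. Therefore
\begin{align*}
|\E\ip V{e'}|&\le C_x^2\,\E_U\big[|p-p'|\,|Y|\big]\le C\lambda,\\
\E\big[\ip V{e'}^2\exp|\ip V{e'}|\big]&\le2C_x^2\,\E_U\big[p(1-p')Y^2\exp|Y|\big]\le C\,\E_U[p]\,\E_U[1-p]\le C\psi .
\end{align*}
Using $\exp(t)\le1+t+t^2\exp|t|$, we conclude that for some $C'$ depending only on $c_x,C_x$,
\begin{equation}\label{eq:mgf}
\log\E\exp(-\nu\ip Ve)\le-c_1\nu\lambda+C'\nu^2\psi,\qquad
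\log\E\exp(\nu\ip V{e'})\le C'\nu\lambda+C'\nu^2\psi .
\end{equation}

\paragraph{Step 3: the direction of $S$.}
Take $\nu=\min\{1,c_1\lambda/(2C'\psi)\}$. Then $C'\nu^2\psi\le c_1\nu\lambda/2$, and $\nu\lambda\ge ch$ by \eqref{eq:snr}. Markov's inequality and \eqref{eq:mgf} give
\begin{align*}
\Pr\big[\sqrt d\ip Se\le c_1n\lambda/4\big]&\le\exp(-c_1n\nu\lambda/4),\\
\Pr\big[\sqrt d\ip S{e'}\ge(C'+2)n\lambda\big]&\le\exp(-n\nu\lambda).
\end{align*}
Apply the second bound to a $\frac12$-net of the unit sphere of $e^\perp$ with at most $5^d$ points. For $C_1$ large enough, the total failure probability is at most $\eta$. Outside this event, the component of $\sqrt d\,S$ along $e$ exceeds $c_1n\lambda/4$, and its orthogonal component has norm at most $2(C'+2)n\lambda$. Hence $S\neq0$ and $\ip Se\ge\kappa\|S\|$, with $\kappa=c_1/(c_1+8(C'+2))$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

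Each call uses fresh samples. By Lemmas~\ref{lem:search} and~\ref{lem:contract} and induction, there is an event $\mathcal E$ of probability at least $1-2\sum_j\eta_j\ge1-\delta/4$ on which stage $j$ starts with $\|w^*-w\|\le r_j$ and the conclusions of both lemmas hold, for every $j$. On $\mathcal E$ the final slope error is at most $\eps/8$.

The last loop maintains $|t+\mu^*|\le\rho$. As in \textsc{Foot}, the direction of the move matters only if $|t+\mu^*|>\rho/2$. If $t+\mu^*>\rho/2$, then
\[
G(t)\ge F(\rho/2-\eps/8)\ge F(\rho/4)\ge1/2+c\rho
\]
by (A3) and $\rho\le B$. The other case is symmetric. For $C_2$ large enough, Hoeffding's inequality bounds the probability of a wrong move by $\eps\delta/(16\rho)$. These bounds sum to at most $\delta/2$. If no move is wrong, the final $t$ has $|t+\mu^*|\le\eps/2$, and \eqref{eq:pac} follows. This loop always makes at most $C\log(1/\delta)/\eps^2$ queries. The statements about skipping and arithmetic operations are clear from the pseudocode.

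It remains to count the queries $N_j$ of the stages. Put $L_j=d+\log(1/\eta_j)\le L+C(J-j)$. Since $r_j>\beta^{-(J-1-j)}\eps/8$,
\begin{equation}\label{eq:sums}
\sum_{j<J}\frac{L_j}{r_j}\le\frac{CL}{\eps},\qquad\sum_{j<J}\frac{L_j}{r_j^2}\le\frac{CL}{\eps^2},\qquad\sum_{j<J}\frac1{r_j^2}\le\frac C{\eps^2}.
\end{equation}
By Lemma~\ref{lem:search}, we always have $N_j\le CL_j/s_j^2=CdL_j/r_j^2$. This proves (a). On $\mathcal E$ we also have
\begin{equation}\label{eq:stage}
N_j\le C\big(L_j/\bar h_j+1/r_j^2\big),
\end{equation}
where $\bar h_j$ is the value of $\bar h$ at stage $j$. Under (A4), Lemma~\ref{lem:good}(ii) gives $\bar h_j\ge c(r_j/\eps)H_F(s_*)$. Then \eqref{eq:sums} proves (c).

For (b), apply Lemma~\ref{lem:good}(i) and \eqref{eq:stage} to the stages with $r_j\le\bar r$. Since $H_F(s_*)\le I_Fs_*^2$, their total cost is at most
\[
\frac{CL}{s_*^2\min\{I_F,d^2\}}+\frac C{\eps^2}\le\frac{CL}{H_F(s_*)}+\frac{CL}{d\eps^2}+\frac C{\eps^2}\le CN_F^* .
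\]
The other stages cost at most $Cd(L+J)/\bar r^2\le Cd\,(d+\log(2/\eps))\log(1/\delta)/\bar r^2$. This is at most $\log(1/\delta)/\eps^2$ once $\eps$ is below some $\eps_0(F,d)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

Write $s=s_*$ and $H=H_F(s)$. By \eqref{eq:D}, $H\le1/2$ for $\eps\le c$. Let $n$ be an integer such that $\Pr[N>n]\le1/4$ on every instance $(w,\mu^*,F,P_X)$ with $\|w-w^*\|\le32\eps$. These instances lie in $\mathcal C$. It suffices to show that $n\ge cN_F^*$, and we treat the three terms of $N_F^*$ in turn.

Let $\omega$ collect the random bits of the algorithm and the whole stream of contexts. In this proof $x_i$, $b_i$ and $y_i$ refer to the $i$th \emph{query}. Both $x_i$ and $b_i$ are functions of $\omega$ and the earlier answers. Given these, $y_i=0$ with probability $F(b_i+\mu^*-\ip{x_i}{w})$. We use nothing about $x_i$ except $\|x_i\|\le1$. We consider exactly $n$ queries, adding dummy ones if necessary. For $q\in[0,1]$, write $\tilde q=(1-H)q+H/2$.

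\paragraph{The term $d/H$.}
A maximal packing gives a set $\mathcal V$ of at least $16^d$ vectors of norm at most $32\eps$, with pairwise distances greater than $2\eps$. If $w=w^*+\Delta$ with $\Delta\in\mathcal V$, the algorithm identifies $\Delta$ within $n$ queries with probability at least $1/2$.

The difficulty is that adaptively chosen contexts may align with $\Delta$, so that $\ip{x_i}\Delta$ is much larger than $s$. To handle this we add integer \emph{hints} $a_i$ to the transcript. The algorithm ignores them, but they let a reference measure track $\Delta$.

Let $k_0$ be a positive integer such that $800+\log(8k^{10})\le k^2/4096$ for all $k\ge k_0$. Start with $\hat\Delta_1=0$. At step $i$, let $k_i$ be $\ip{x_i}{\Delta-\hat\Delta_i}/s$ rounded towards zero, and let
\[
\gamma_i=\min\{1,Hk_i^4\}\,\mathbf 1\{|k_i|\ge k_0\}.
\]
Set $a_i=k_i$ with probability $\gamma_i$ and $a_i=0$ otherwise, independently of $y_i$ given the past. Put $\hat\Delta_{i+1}=\hat\Delta_i+sa_ix_i$. Because we round towards zero, $\|\Delta-\hat\Delta_{i+1}\|^2\le\|\Delta-\hat\Delta_i\|^2-s^2a_i^2$. Hence
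\begin{equation}\label{eq:potential}
\E\sum_i\gamma_ik_i^2=\E\sum_ia_i^2\le\|\Delta\|^2/s^2\le1024\,d .
\end{equation}

Let $P_\Delta$ be the law of $(\omega,(y_i,a_i)_{i\le n})$. Note that $\hat\Delta_i$ is a function of the past transcript. We define a law $Q$ that does not depend on $\Delta$. Under $Q$, the variable $\omega$ has its usual law, and $y_i$ and $a_i$ are independent given the past. The answer is $0$ with probability $\tilde q_i$, where $q_i=F(b_i+\mu^*-\ip{x_i}{w^*+\hat\Delta_i})$. The hint equals $k\ne0$ with probability $H/(4k^2)$. So it equals $0$ with probability at least $1-H\ge e^{-2H}$.

Given the past, the hint contributes at most $2H+\gamma_i\log(4k_i^6)$ to $\KL(P_\Delta\|Q)$, where terms with $\gamma_i=0$ are read as zero. The true probability $p_i$ of the answer $0$ satisfies $D(p_i,q_i)\le(|k_i|+1)\sqrt H$, by the triangle inequality. By Lemma~\ref{lem:kl}, the answer contributes at most
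\[
\begin{cases}
50k_0^4H&\text{if }|k_i|<k_0,\\
800k_i^4H=800\gamma_i&\text{if }|k_i|\ge k_0\text{ and }Hk_i^4\le1,\\
\log(2/H)\le\gamma_i\log(2k_i^4)&\text{if }|k_i|\ge k_0\text{ and }Hk_i^4>1.
\end{cases}
\]
So step $i$ contributes at most $52k_0^4H+\gamma_ik_i^2/4096$. The chain rule and \eqref{eq:potential} give
\[
\KL(P_\Delta\|Q)\le52k_0^4Hn+d/4 .
\]
By Fano's inequality, the average of the left side over $\mathcal V$ is at least $\frac12\log|\mathcal V|-\log2\ge d\log2$. Thus $n\ge cd/H$.

\paragraph{The term $\log(1/\delta)/H$.}
Let $P$ be the law of $(\omega,y_1,\dots,y_n)$ on the given instance. Let $E$ be the event that the algorithm stops within $n$ queries and satisfies \eqref{eq:pac} for that instance. Then $P(E)\ge1/2$. By data processing, any law $P'$ with $P'(E)\le\delta$ satisfies
\begin{equation}\label{eq:twopoint}
\KL(P\|P')\ge\tfrac12\log\frac1{4\delta}\ge\tfrac16\log\frac1\delta .
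\end{equation}

For $\chi\in\{\pm1\}^d$, consider the slope $w^*+3s\chi$ and the noise law $(1-H)F+H\cdot\mathrm{Unif}[-M,M]$. For large $M$ this instance is in $\mathcal C$, since the given instance is interior and (A4) is preserved by mixtures. Its slope is at distance $3\eps$ from $w^*$, so it gives $E$ probability at most $\delta$. As $M\to\infty$, its noise distribution function tends pointwise to $(1-H)F+H/2$. By dominated convergence, $P_\chi(E)\le\delta$, where under $P_\chi$ the answer is $0$ with probability $\tilde q_i$ for $q_i=F(b_i+\mu^*-\ip{x_i}{w^*+3s\chi})$. Lemma~\ref{lem:kl} gives
\[
\KL(P\|P_\chi)\le50H\sum_{i\le n}\E_P\big(1+3|\ip{x_i}\chi|\big)^4 .
\]
The law $P$ does not depend on $\chi$, and the average of $\ip x\chi^4$ over $\chi$ is at most $3$ for $\|x\|\le1$. So the right side is at most $CHn$ for some $\chi$. Now \eqref{eq:twopoint} gives $n\ge c\log(1/\delta)/H$.

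\paragraph{The term $\log(1/\delta)/\eps^2$.}
Let $\alpha=6C_\xi\eps$, which we may assume to be at most $1/2$. Replace $f$ by the density $f_1$ equal to $(1+\alpha)f$ on $(-\infty,0)$ and to $(1-\alpha)f$ on $[0,\infty)$. Its median $t_0<0$ satisfies $1/2-F(t_0)=\alpha/(2+2\alpha)\in[\alpha/3,\alpha/2]$. Since $f\le C_\xi/2$, we have $|t_0|\ge4\eps$. Since $f\ge2c_\xi$ on $[-2c_\xi,2c_\xi]$, we have $|t_0|\le\min\{c_\xi,B/2\}$ for $\eps\le c$.

Centering the new noise at $t_0$ gives an instance with intercept $\mu^*-t_0$ that satisfies (A1)--(A3). It also inherits (A4). Indeed, let $t'$ lie between $t_0$ and $t$. If $|t'|\le2c_\xi$, then $f_1(t')\ge c_\xi\ge f_1(t)/K$. Otherwise $t'$ lies between $0$ and $t$, and $f$ is multiplied by the same factor at both points.

This instance gives $E$ probability at most $\delta$. By data processing, each answer contributes at most $\KL(f\|f_1)=-\frac12\log(1-\alpha^2)\le\alpha^2$ to the divergence. So \eqref{eq:twopoint} gives $n\ge c\log(1/\delta)/\eps^2$. \qed

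\subsection{Proof of Proposition \ref{prop:shape}}

Let $s=s_*$, and let $F_0$ be the standard logistic law. With $w^*=0$ and $\mu^*=0$ it gives an interior instance, and $H_{F_0}(s)\le s^2/16$ by \eqref{eq:fisher} below. By Theorem~\ref{thm:lower}, there is $w$ for which $\Pr[N>n]\ge1/4$ under $F_0$, where $n=\lfloor cd/s^2\rfloor$.

Let $q=1/(20d^2)$ and $M=\lfloor q/s\rfloor$. For $1\le i\le M$, let $E_i$ be the interval on which $F_0\in[q+(i-1)s,\,q+is)$. These intervals are disjoint, lie to the left of $-2$, and have length at least $s$. Obtain $F_i$ from $F_0$ by replacing the density on $E_i$ with the indicator of a subinterval of length $s$. Then $F_i$ satisfies (A3) and $H_{F_i}(s)\ge s^2/(8q)$. Hence $N^*_{F_i}\le C/\eps^2$.

An answer has the same law under $F_0$ and $F_i$ unless $b-\ip xw\in E_i$. In that case the divergence is at most $2s^2/q$. Averaging over $i$, we find an $i$ for which the divergence from the $n$-query transcript under $F_0$ to that under $F_i$ is at most $2ns^2/(qM)$. For fixed $d$ this tends to $0$ with $\eps$. By Pinsker's inequality, $\Pr[N>n]\ge1/5$ under $F_i$ for small $\eps$. \qed

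\section{Examples}\label{sec:examples}

The curve $t\mapsto(\sqrt{F(t)},\sqrt{1-F(t)})$ has speed $f/(2\sqrt{F(1-F)})$, and $I_F$ is the square of its Lipschitz constant. Hence
\begin{equation}\label{eq:fisher}
I_F=\operatorname*{ess\,sup}_{t:\,0<F(t)<1}\ \frac{f(t)^2}{4F(t)(1-F(t))}.
\end{equation}
This is a quarter of the largest Fisher information in one answer. All the laws below, centered at their medians, are unimodal, so Theorem~\ref{thm:upper}(c) applies.

\paragraph{Smooth tails.} Gaussian, logistic, Laplace and Cauchy noise have $I_F<\infty$. Thus $H_F(s)\asymp s^2$ and $N_F^*\asymp dL/\eps^2$. Together with Theorem~\ref{thm:upper}(a), this shows that the minimax complexity is $\Theta(d(d+\log(1/\delta))/\eps^2)$ whenever one of these laws is interior.

\paragraph{A sharp edge.} Uniform, exponential and truncated Gaussian noise put mass at least $cs$ within distance $s$ of an end of the support. With \eqref{eq:D}, this gives $H_F(s)\asymp s$ and
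\[
N_F^*\asymp\frac{\sqrt d\,(d+\log(1/\delta))}{\eps}+\frac{\log(1/\delta)}{\eps^2}.
\]
For $\eps\le d^{-3/2}$ this is of order $\log(1/\delta)/\eps^2$, with no dependence on the dimension. The simulations of \citet{CLW} use uniform noise.

\paragraph{Intermediate edges.} Let $f(t)\propto(1-t^2)^{\alpha-1}$ on $[-1,1]$, with $1\le\alpha\le2$. Then $F(-1+s)\asymp s^\alpha$, and the speed is of order $(1-|t|)^{\alpha/2-1}$. So $H_F(s)\asymp s^\alpha$ and $N_F^*\asymp L(\sqrt d/\eps)^\alpha+\log(1/\delta)/\eps^2$.

\section{Conclusions}\label{sec:con}

The cost of contextual search with binary feedback splits into two parts. The slope is learned at the most informative quantile of the noise, and the intercept at the median. A single algorithm attains both costs up to constant factors, without skipping contexts and without knowing the noise.

Two questions remain. Our constants depend on those in (A1)--(A3) and are not optimized. For context distributions far from uniform, skipping should matter again, and its value could be quantified. Also, for noise that violates (A4), Proposition~\ref{prop:shape} shows that finding the best quantile can dominate the cost at a given accuracy. We have not characterized that search cost.

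\appendix
\section{Some technical lemmas}

\begin{lemma}\label{lem:ball}
Let $x\sim P_U$, $z=\sqrt d\,x$ and $Z=\ip ze$ for a unit vector $e$. Then $Z$ is symmetric, and:
\begin{enumerate}
\item[(i)] $\Pr[Z\ge1/2]\ge1/5$;
\item[(ii)] $\Pr[Z>t+g]\le\exp(-g/2)\Pr[Z>t]$ for $t,g\ge0$;
\item[(iii)] $\E\exp(tZ)\le\exp(t^2/2)$ and $\E[\exp(t\ip z{e'})\mid Z]\le\exp(t^2/2)$ for all real $t$ and unit vectors $e'\perp e$.
\end{enumerate}
\end{lemma}
\begin{proof}
The density of $Z$ is proportional to $(1-t^2/d)^{(d-1)/2}$ on $[-\sqrt d,\sqrt d]$, so it is symmetric and log-concave. Its value at $0$ is $\Gamma(d/2+1)/(\sqrt{\pi d}\,\Gamma(d/2+1/2))$. By log-convexity of $\Gamma$, this lies in $[1/\sqrt{2\pi},1/\sqrt\pi]$. The upper bound gives (i). A log-concave density has a nondecreasing hazard rate, and here the hazard rate at $0$ exceeds $1/2$. This gives (ii).

A coordinate of a uniform point in the $k$-dimensional unit ball has $2j$th moment $(2j-1)!!/\prod_{i=1}^j(k+2i)$. After scaling by at most $\sqrt{k+2}$, its even moments are therefore at most those of a standard Gaussian. Apply this with $k=d$. Then apply it with $k=d-1$ to the component of $z$ in $e^\perp$, which given $Z$ is uniform in a ball of radius at most $\sqrt d$. This gives (iii).
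\end{proof}

Below, $\kl(p,q)$ is the Kullback--Leibler divergence between Bernoulli laws.

\begin{lemma}\label{lem:chernoff}
If $\hat p$ is the mean of $n$ independent Bernoulli$(p)$ variables and $t>0$, then $\Pr[D(\hat p,p)\ge t]\le2\exp(-nt^2)$.
\end{lemma}
\begin{proof}
The Chernoff bound gives $\Pr[\hat p\ge q]\le\exp(-n\,\kl(q,p))$ for $q\ge p$, and likewise for the lower tail. Now use $\kl(q,p)\ge D^2(q,p)$ and the monotonicity of $D(\cdot,p)$ on each side of $p$.
\end{proof}

\begin{lemma}\label{lem:kl}
Let $H\in(0,1]$, $k\ge1$, $D(p,q)\le k\sqrt H$ and $\tilde q=(1-H)q+H/2$. Then $\kl(p,\tilde q)\le\min\{50k^4H,\ \log(2/H)\}$.
\end{lemma}
\begin{proof}
The second bound holds because $H/2\le\tilde q\le1-H/2$. For the first, assume by symmetry that $q\le1/2$. Then $\max\{q,H/2\}\le\tilde q\le1/2$, and
\[
|p-\tilde q|\le k\sqrt H\big(2\sqrt q+k\sqrt H\big)+H/2\le5k^2\sqrt{H\tilde q}.
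\]
Hence $\kl(p,\tilde q)\le(p-\tilde q)^2/(\tilde q(1-\tilde q))\le50k^4H$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem[Baraniuk et~al.(2017)]{BFNPW} Baraniuk, R., S. Foucart, D. Needell, Y. Plan, M. Wootters. 2017. Exponential decay of reconstruction error from binary measurements of sparse signals. \emph{IEEE Transactions on Information Theory} 63(6).

\bibitem[Cesa-Bianchi et~al.(1996)]{CBLW} Cesa-Bianchi, N., P. Long, M. Warmuth. 1996. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. \emph{IEEE Transactions on Neural Networks} 7(3).

\bibitem[Chen et~al.(2023)]{CLW} Chen, X., Q. Liu, Y. Wang. 2023. Active learning for contextual search with binary feedback. \emph{Management Science} 69(4) 2165--2181. arXiv:2110.01072.

\bibitem[Compton and Schramm(2026)]{CS} Compton, S., T. Schramm. 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

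\bibitem[Compton and Valiant(2025)]{CV} Compton, S., G. Valiant. 2025. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

\bibitem[Dirksen and Mendelson(2021)]{DM} Dirksen, S., S. Mendelson. 2021. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. \emph{Journal of the European Mathematical Society} 23(9).

\bibitem[Donoho and Liu(1991)]{DL} Donoho, D., R. Liu. 1991. Geometrizing rates of convergence, II. \emph{The Annals of Statistics} 19(2).

\bibitem[Gretta and Price(2024)]{GP} Gretta, L., E. Price. 2024. Sharp noisy binary search with monotonic probabilities. \emph{Proceedings of ICALP}.

\bibitem[Han(1987)]{Han} Han, A. 1987. Non-parametric analysis of a generalized regression model: The maximum rank correlation estimator. \emph{Journal of Econometrics} 35.

\bibitem[Karp and Kleinberg(2007)]{KK} Karp, R., R. Kleinberg. 2007. Noisy binary search and its applications. \emph{Proceedings of SODA}.

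\bibitem[Kipnis and Duchi(2019)]{KD} Kipnis, A., J. Duchi. 2019. Mean estimation from one-bit measurements. arXiv:1901.03403.

\bibitem[Lau and Scarlett(2026)]{LS} Lau, I., J. Scarlett. 2026. Order-optimal sequential 1-bit mean estimation in general tail regimes. arXiv:2604.07796.

\bibitem[Liu et~al.(2021)]{LPS} Liu, A., R. Paes Leme, J. Schneider. 2021. Optimal contextual pricing and extensions. \emph{Proceedings of SODA}. arXiv:2003.01703.

\bibitem[Lobel et~al.(2018)]{LPV} Lobel, I., R. Paes Leme, A. Vladu. 2018. Multidimensional binary search for contextual decision-making. \emph{Operations Research} 66(5) 1346--1361.

\bibitem[Plan et~al.(2017)]{PVY} Plan, Y., R. Vershynin, E. Yudovina. 2017. High-dimensional estimation with geometric constraints. \emph{Information and Inference} 6(1).

\bibitem[Sakaue(2026)]{Sakaue} Sakaue, S. 2026. Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

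\bibitem[Shen et~al.(2024)]{SXZ} Shen, Y., D. Xia, W.-X. Zhou. 2024. Online quantile regression. arXiv:2402.04602.

\bibitem[Wang and Gao(2026)]{WG} Wang, Q., C. Gao. 2026. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

\bibitem[Yi and Neykov(2021)]{YN} Yi, Y., M. Neykov. 2021. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. arXiv:2108.07630.
\end{thebibliography}

\end{document}
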